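# A Short Convergence Proof with a Complexity Bound for a Hybrid Nonlinear Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fang, Wang, Ding and Sheng proved that their hybrid conjugate gradient method MH, with the MWWP line search, is globally convergent when the objective function is bounded below and its gradient is Lipschitz continuous near the initial level set. This paper gives a simpler proof under the same assumptions. One induction, using the triangle inequality, shows that the rate of descent along each normalized search direction is at least a fixed multiple of the smallest gradient norm seen so far. The proof needs no case analysis, no recurrence for squared norms and no divergent harmonic series. It also shows that the gradient norm falls to $\varepsilon$ or below within $O(\varepsilon^{-2})$ iterations.**

***Index Terms*—unconstrained optimization, conjugate gradient method, Wolfe line search, global convergence, iteration complexity.**

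## I. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard tool for large problems of the form

$$\min f(x),\quad x\in R^n. \tag{1}$$

Throughout, $f:R^n\to R$ is continuously differentiable, $h=\nabla f$, and $\|\cdot\|$ is the Euclidean norm. Write $h_k=h(x_k)$ and $y_{k-1}=h_k-h_{k-1}$. From a starting point $x_1$, such a method computes

$$x_{k+1}=x_k+\alpha_kt_k,\qquad t_k=\begin{cases}-h_k, & k=1,\\ -h_k+\beta_kt_{k-1}, & k\ge2,\end{cases} \tag{2}$$

where $\alpha_k>0$ comes from a line search. Two classical choices of $\beta_k$ are those of Fletcher and Reeves [1] and of Dai and Yuan [2]:

$$\beta_k^{FR}=\frac{\|h_k\|^2}{\|h_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|h_k\|^2}{t_{k-1}^Ty_{k-1}}.$$

In [3], Fang et al. introduced the hybrid parameter $\beta_k^{MH}=N_k/D_k$, in which $0<\mu_1<1$, $\mu_2>1$ and

$$N_k=\|h_k\|^2-\mu_1\max\left\{\frac{(h_k^Tt_{k-1})(h_k^Th_{k-1})}{\|h_{k-1}\|\,\|t_{k-1}\|},\ \frac{(h_k^Tt_{k-1})^2}{\|t_{k-1}\|^2}\right\}, \tag{3}$$

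$$D_k=\max\left\{t_{k-1}^T(h_k-\mu_2h_{k-1}),\ \|h_{k-1}\|^2+\mu_2|h_k^Tt_{k-1}|\right\}. \tag{4}$$

Their main result, [3, Theorem 3.1], is that $\liminf_{k\to\infty}\|h_k\|=0$ under the modified weak Wolfe–Powell (MWWP) line search of Yuan et al. [4] and Assumptions (H 3.1) and (H 3.2) below. Earlier work offers three routes to this result. To describe them, put

$$s_k=-h_k^Tt_k,\qquad c=1-\frac1{\mu_2}\in(0,1).$$

The first is the route of [3], which follows Dai and Yuan [2]. Two case analyses give the sufficient descent condition $s_k\ge c\|h_k\|^2$ and the ratio bound $0\le\beta_k\le s_k/s_{k-1}$. If the gradient norms stay away from zero, squaring the recurrence for $t_k$ shows that $\|t_k\|^2/s_k^2$ grows at most linearly. Since the harmonic series diverges, this contradicts the Zoutendijk condition $\sum s_k^2/\|t_k\|^2<\infty$ [5].

The second starts from $0\le\beta_k^{MH}\le\beta_k^{FR}$ and sufficient descent, and follows Al-Baali [6] and Gilbert and Nocedal [7]. A recent general version is [8, Theorem 5.1(b)]. This route also squares the recurrence and ends with the harmonic series.

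The third is closest to the present paper. In [9], Lucambio Pérez and Prudente exploited a factor smaller than one in front of the FR and DY parameters, working with squared norms and the Zoutendijk condition. They also treated a modified DY parameter whose denominator is the first entry of (4). According to [8, Section 6], convergence is known under the Wolfe conditions whenever sufficient descent holds and $\beta_k$ is bounded by $\rho s_k/s_{k-1}$ with $\rho<1$. The proof of [3, Lemma 2.2] reaches this bound with $\rho=1/\mu_2$ before weakening it to $\rho=1$.

This paper also uses the slack provided by $\mu_2>1$, but replaces the two separate estimates by a single one and places it beside the triangle inequality:

$$s_k\ge c^2\|h_k\|^2+\beta_ks_{k-1},\qquad \|t_k\|\le\|h_k\|+\beta_k\|t_{k-1}\|. \tag{5}$$

The two recurrences have the same coefficient $\beta_k$, so $s_k$ and $\|t_k\|$ can be compared directly, however large $\beta_k$ may be. I have not found this comparison in earlier work. The identity behind the first inequality is that of Dai and Yuan [2], and the estimate for the decrease in one step is the classical one of Zoutendijk [5] and Wolfe [10]. Both are derived below, and no result is taken from the literature.

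Sect. II states the algorithm and proves the only lemma. Sect. III deduces the convergence theorem together with a complexity bound. Sect. IV concludes.

## II. The Algorithm and Its Descent Property

The method of [3] is as follows. The indices in its Step 4 are misprinted in [3], and are given here in agreement with the recurrence (2) that is analysed there.

**Algorithm MH**

**Initialization.** Choose $x_1\in R^n$, $\varepsilon\ge0$, $0<\delta_1<\delta<\frac12$, $\delta<\sigma<1$, $0<\mu_1<1$ and $\mu_2>1$. Put $t_1=-h_1$ and $k=1$.

**Step 1.** Stop if $\|h_k\|\le\varepsilon$.

**Step 2.** Find $\alpha_k>0$ satisfying the MWWP conditions

$$f(x_k+\alpha_kt_k)\le f(x_k)-\delta\alpha_ks_k+\alpha_k\min\left(\delta_1s_k,\ \delta\tfrac{\alpha_k}{2}\|t_k\|^2\right), \tag{6}$$

$$h(x_k+\alpha_kt_k)^Tt_k\ge-\sigma s_k+\min\left(\delta_1s_k,\ \delta\alpha_k\|t_k\|^2\right). \tag{7}$$

**Step 3.** Put $x_{k+1}=x_k+\alpha_kt_k$, and compute $h_{k+1}$ and $\beta_{k+1}=N_{k+1}/D_{k+1}$.

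**Step 4.** Put $t_{k+1}=-h_{k+1}+\beta_{k+1}t_k$, increase $k$ by one and return to Step 1.

The next lemma does not use the line search.

**Lemma 2.1:** Let $\gamma>0$, and suppose that $\|h_k\|\ge\gamma$ for $1\le k\le K$. Then the directions of Algorithm MH satisfy

$$s_k\ge c^2\gamma\|t_k\|>0,\qquad 1\le k\le K. \tag{8}$$

**Proof.** For $k=1$, (8) follows from $s_1=\|h_1\|^2$ and $\|t_1\|=\|h_1\|$. Let $2\le k\le K$ and assume (8) for $k-1$. In particular $t_{k-1}\ne0$.

By the Cauchy–Schwarz inequality, both entries of the maximum in (3) are at most $\|h_k\|^2$, and the second is nonnegative. Also $D_k\ge\|h_{k-1}\|^2>0$. Hence

$$\beta_k\ge0,\qquad \beta_kD_k=N_k\le\|h_k\|^2. \tag{9}$$

By (4), $t_{k-1}^T(h_k-\mu_2h_{k-1})\le D_k$ and $t_{k-1}^Th_k\le D_k/\mu_2$. Since $1/\mu_2=1-c$,

$$t_{k-1}^Ty_{k-1}=\frac{1}{\mu_2}\,t_{k-1}^T(h_k-\mu_2h_{k-1})+c\,t_{k-1}^Th_k\le\frac{1+c}{\mu_2}D_k=(1-c^2)D_k. \tag{10}$$

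Now use, in order, the recurrence (2), the bounds (9) and (10), the hypotheses on $\|h_k\|$ and $s_{k-1}$, and the triangle inequality:

$$\begin{aligned}
s_k&=\|h_k\|^2-\beta_kt_{k-1}^Ty_{k-1}+\beta_ks_{k-1}\\
&\ge c^2\|h_k\|^2+\beta_ks_{k-1}\\
&\ge c^2\gamma\left(\|h_k\|+\beta_k\|t_{k-1}\|\right)\\
&\ge c^2\gamma\|t_k\|.
\end{aligned}$$

The third line is positive, so $s_k>0$ and therefore $t_k\ne0$. This gives (8) for $k$. ∎

## III. Global Convergence of the Algorithm

The assumptions are those of [3].

**H 3.1:** The function $f$ is bounded below on $\Lambda=\{x\in R^n: f(x)\le f(x_1)\}$. Its infimum there is denoted by $f_*$.

**H 3.2:** There are an open set $U\supset\Lambda$ and a constant $L>0$ with $\|h(x)-h(y)\|\le L\|x-y\|$ for all $x,y\in U$.

In [3], (H 3.1) is worded as a bound on the level set and is used in the form above. If $\Lambda$ itself is bounded, then it is compact and (H 3.1) holds, so either reading is covered.

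**Theorem 3.1:** Assume (H 3.1) and (H 3.2), and put $C=(\delta-\delta_1)(1-\sigma)c^4/L$. If Algorithm MH takes at least $K\ge1$ steps, then

$$\min_{1\le k\le K}\|h_k\|^2\le\frac{f(x_1)-f_*}{CK}. \tag{11}$$

In particular, if the algorithm generates an infinite sequence, then

$$\liminf_{k\to\infty}\|h_k\|=0. \tag{12}$$

If $\varepsilon>0$, it stops after at most $(f(x_1)-f_*)/(C\varepsilon^2)$ steps.

**Proof.** Let $\gamma=\min_{1\le k\le K}\|h_k\|$. By Step 1, $\gamma>\varepsilon\ge0$, so Lemma 2.1 applies. For $k\le K$, the minimum in (6) is at most $\delta_1s_k$, whence

$$f(x_k)-f(x_{k+1})\ge(\delta-\delta_1)\alpha_ks_k>0. \tag{13}$$

Thus $x_1,\dots,x_{K+1}\in\Lambda$. The minimum in (7) is nonnegative, so (7) and (H 3.2) give

$$(1-\sigma)s_k\le(h_{k+1}-h_k)^Tt_k\le L\alpha_k\|t_k\|^2. \tag{14}$$

Substituting this lower bound for $\alpha_k$ into (13) and applying (8) yields

$$f(x_k)-f(x_{k+1})\ge\frac{(\delta-\delta_1)(1-\sigma)}{L}\,\frac{s_k^2}{\|t_k\|^2}\ge C\gamma^2.$$

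Adding these $K$ inequalities gives $f(x_1)-f_*\ge KC\gamma^2$, which is (11). The bound on the number of steps follows from $\gamma>\varepsilon$. For an infinite sequence, every $\|h_k\|$ is positive while (11) shows that their infimum is zero. Hence (12) holds. ∎

This completes the proof of the main theorem of [3]. The following remarks are not needed for it.

**Remark 3.1:** Under (H 3.1), Step 2 can always be carried out, as is known from [4]. Here is a direct check. Put $m(u)=\min(\delta_1s_k,\delta u\|t_k\|^2)$ and

$$\psi(\alpha)=f(x_k+\alpha t_k)-f(x_k)+\delta\alpha s_k-\int_0^\alpha m(u)\,du.$$

By Lemma 2.1, $s_k>0$. Thus $\psi(0)=0$ and $\psi'(0)=-(1-\delta)s_k<0$. Since $f\ge f_*$ on all of $R^n$, we also have $\psi(\alpha)\ge f_*-f(x_k)+(\delta-\delta_1)\alpha s_k\to\infty$ as $\alpha\to\infty$. So $\psi$ attains its minimum over $[0,\infty)$ at some $\alpha_k>0$, where $\psi(\alpha_k)<0$ and $\psi'(\alpha_k)=0$. The first relation implies (6), because $\int_0^\alpha m(u)\,du\le\alpha\min(\delta_1s_k,\delta\frac\alpha2\|t_k\|^2)$. The second implies (7), because $\delta<\sigma$.

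**Remark 3.2:** For (12), Assumption (H 3.2) can be weakened to uniform continuity of $h$ on $\Lambda$. Suppose that $\|h_k\|\ge\gamma>0$ for all $k$. The first inequality in (14) and Lemma 2.1 give $\|h_{k+1}-h_k\|\ge(1-\sigma)c^2\gamma$. By uniform continuity, there is an $\eta>0$ with $\alpha_k\|t_k\|=\|x_{k+1}-x_k\|\ge\eta$ for all $k$. By (13) and (8), every step then lowers $f$ by at least $(\delta-\delta_1)c^2\gamma\eta$, contradicting (H 3.1). In particular, (12) holds for an infinite sequence whenever $f$ is continuously differentiable and $\Lambda$ is bounded.

## IV. Conclusion

The global convergence of Algorithm MH under (H 3.1) and (H 3.2) follows from the comparison (5) and the usual estimate for one Wolfe step. As long as the gradient norms stay above a positive level, each step lowers $f$ by a fixed amount. This gives $\min_{k\le K}\|h_k\|^2=O(1/K)$, whereas the harmonic series argument of [3], made quantitative, gives $O(1/\log K)$. The algorithm is unchanged, so no new numerical experiments are reported; see [3] for its performance.
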